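# Online Adversarial Stabilization of Unknown Localizable Networks with Size-Independent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of an unknown linear network by local controllers that exchange delayed messages, while an adversary chooses the disturbances. The topology, a disturbance bound, and bounded sets containing the local parameters are known. Every candidate model is assumed to admit a localized closed loop with finite impulse response. We give deterministic distributed algorithms whose state and input bounds depend only on local quantities, on every such network.

For bounded degree and bidirectional links, and up to logarithms and powers of the response horizon, the exponent $\bar n^{9/2}$ of Yu, Ho and Wierman falls to $\bar n$ for the disturbance bound and to $\bar n^2$ for the initial state. Here $\bar n$ is the size of a neighborhood. For the same networks, a second algorithm makes both exponents linear in the size of a larger neighborhood. Lower bounds for deterministic algorithms show that a linear exponent is necessary in general. They also show that an algorithm that does not probe can have gain exponential in the size of the whole network.

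## 1 Introduction

A distributed controller for a large network should come with a guarantee that survives the addition of subsystems. For a known plant, localized design provides such guarantees [2]. For an unknown plant, each subsystem must also learn its dynamics, and an error made at one subsystem becomes a disturbance for the next.

Yu, Ho and Wierman [1] gave the first stabilizing algorithm for this problem under adversarial disturbances and communication delay. It combines nested convex body chasing with system level synthesis (SLS). Their main theorem states an input-to-state stability (ISS) bound with gain $O(e^{\bar n^{9/2}\bar d})$, where $\bar d$ is the localization radius and $\bar n$ is the size of a neighborhood.

However, the exponent in their proof also contains the diameter of the global parameter set and the Frobenius norm of the global system matrices. Both typically grow with the number $N$ of subsystems. This dependence is real. On a ring with bounded local parameters and $\bar n\le4$, their algorithm has gain at least $2^{\lfloor N/2\rfloor}$ (Theorem 3). A disturbance can travel as fast as any message and be amplified by each subsystem that has not yet learned its model.

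### 1.1 Contributions

Under the assumptions of Section 2, we prove bounds of the form

$$\max\{\|x(t)\|_\infty,\|u(t)\|_\infty\}\le e^{-t}\big(G_0\|x(0)\|_\infty+G_1W\big)+\gamma\max_{s<t}\|w(s)\|_\infty , \tag{1}$$

where $W$ is the known disturbance bound. The gains $G_0,G_1,\gamma$ depend only on local quantities, and the persistent gain $\gamma$ is polynomial in them. We keep the delay and locality constraints of [1]. We need neither convex parameter sets nor controllability, and we place no condition on the growth of the graph.

The table gives the exponents for bounded degree and bidirectional links. Here $H$ is the SLS horizon, $V$ is the largest size of a ball of radius $2H$, and $\tilde O$ hides logarithms of local constants.

| | $\log G_1$ | $\log G_0$ |
|---|---|---|
| [1], single gain | $\bar n^{9/2}\bar d\times$ global constants | the same |
| Theorem 1 | $\tilde O(\bar nH^2)$ | $\tilde O(\bar n^2H^3)$ |
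| Theorem 2 | $\tilde O(VH+\bar nH^2)$ | the same |

Theorem 3 gives three lower bounds for deterministic algorithms.

- The term $G_1W$ in (1) cannot be dropped if the gains are to be independent of $N$.
- On a family of complete graphs, the bound on $\log G_1$ in Theorem 1 is optimal up to a constant factor.
- On a family of trees of degree four, the bound on $\log G_0$ in Theorem 2 is optimal up to polylogarithmic factors.

The main difficulty is that the initial state is arbitrary. A probe must dominate the signals arriving at its actuator, so distant initial conditions determine its amplitude. Neighboring actuators cannot agree on amplitudes in time, and their probes may cancel. We restrict amplitudes to a sparse geometric grid and construct signals that are informative for every assignment of grid values.

### 1.2 Related work

**Stabilization of unknown systems.** Consistent model chasing was introduced in [3] and extended to networks in [1] and to time-varying plants in [4]. Ho [5] shows that for a scalar plant it is exactly minimax optimal and that probing is harmful. Theorem 3(a) shows that long networks behave differently. That bound holds for every model selector, so the optimal chasing algorithm of [6] does not avoid it. Geometrically growing probes come from the centralized work of Chen and Hazan [7]; see also [8]. Theorem 3(b) adapts the lower bound of [7].

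**Learning distributed controllers.** Adaptive SLS [9] treats small uncertainty, and [10] treats networks with finite model sets. The method of [11] certifies stability of infinite networks from previously collected data under a small-gain condition. Our bounds include the transient caused by collecting the data.

**Experiment design and online learning.** Inputs that are informative for all plants in a class go back to [12], and [13] studies them under bounded noise. Our designs must also tolerate adversarial amplitudes and have length independent of $N$. Lemma 2 is a coprime-factor robustness argument in the style of [14]. Lemma 4 is a variant of the linear eluder dimension bound [15].

### 1.3 Notation

We write $|\cdot|$ for the $\ell_\infty$ norm and its induced matrix norm. Signals vanish at negative times, and $\mathbf S$ is the unit delay. For $\mathbf F=\sum_kF[k]\mathbf S^k$, put $\|\mathbf F\|=\sum_k|F[k]|$. This norm is submultiplicative. The degree of $\mathbf F$ is its largest lag.

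## 2 Preliminaries and problem setup

As in the main theorem of [1], the subsystems are scalar. Let $z=(x,u)$, and let $z^i=(x_j,u_j)_{j\in\mathcal N(i)}$ be its restriction to a known neighborhood $\mathcal N(i)\ni i$. The dynamics are

$$x_i(t+1)=(\theta_i^\star)^\top z^i(t)+w_i(t),\qquad i=1,\dots,N,$$

or globally $x(t+1)=Ax(t)+Bu(t)+w(t)$. Columns of $B$ may be zero. No bound on $x(0)$ is known.

**Assumption 1 (Disturbances).** $|w(t)|\le W$ for a known $W>0$.

**Assumption 2 (Parameters).** $\Theta^\star=(\theta_i^\star)_i$ lies in a known product set $\mathcal P=\prod_i\mathcal P_i$. Every $\theta_i\in\mathcal P_i$ satisfies $\|\theta_i\|_1\le\kappa$, where $\kappa\ge1$.

An estimate $\hat\theta_i\in\mathcal P_i$ is *consistent with transition $t$* if $|x_i(t+1)-\hat\theta_i^\top z^i(t)|\le W$. The true parameter is consistent with every transition.

### 2.1 Stability

An algorithm *has gains* $(G_0,G_1,\gamma)$ if (1) holds for all $t\ge0$, all $x(0)$, and all parameters and disturbances satisfying Assumptions 1 and 2.

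This differs from the ISS statement of [1] in two ways. It is measured from time zero, and it contains a decaying multiple of $W$. The proof in [1] also depends on $W$: it bounds the state through the disturbance attributed to a consistent model, which is only known to be at most $W$.

### 2.2 Distributed design and information constraints

Let $d(j\to i)$ be the distance in a known directed communication graph. A message from $j$ reaches $i$ after $d(j\to i)$ steps. Fix integers $1\le\bar d\le H$ and put

$$\mathcal M(j)=\{i:\ d(j\to j')\le\bar d\text{ for some }j'\in\mathcal N(i)\}.$$

Subsystem $j$ may read messages from $i$ only if $d(i\to j)\le\bar d$ or $i\in\mathcal M(j)$. As with the disturbance estimates of [1], a message may depend on earlier messages received by its sender.

**Assumption 3 (Communication).** $d(j\to i)\le1$ for $j\in\mathcal N(i)$, and $\tau:=\max\{d(i\to j):i\in\mathcal M(j)\}$ is finite.

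The algorithm of [1] needs both conditions. With bidirectional links, $\tau\le\bar d+1$.

Define $\mathcal A(i)=\bigcup_{j:\,i\in\mathcal M(j)}\mathcal N(j)$. Let $b$ be the least integer such that each $\mathcal A(i)$ has at most $b$ elements and each subsystem lies in at most $b$ of these sets. A greedy coloring $\chi$ with $b^2$ colors is injective on every $\mathcal A(i)$. We fix one offline.

The constant $\bar n$ of [1] is the largest size of a set $\mathcal M(j)$ or of an incoming or outgoing ball of radius $\bar d$. If $\nu$ bounds the in- and out-degrees of $\mathcal N$, then $b\le\nu^2\bar n$. If both graphs are undirected, then $\mathcal A(i)=\bigcup_{j\in\mathcal N(i)}\mathcal M(j)$, and so $b\le\nu\bar n\le\bar n^2$.

### 2.3 Algorithm preliminaries

#### 2.3.1 Localized responses

**Assumption 4 (Localizability).** For each $\Theta\in\mathcal P$, with system matrices $A,B$, there are matrices $\Phi[k]=\begin{bmatrix}\Phi^x[k]\\ \Phi^u[k]\end{bmatrix}$, $0\le k<H$, such that

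$$\Phi^x[0]=I,\qquad \Phi^x[k+1]=A\Phi^x[k]+B\Phi^u[k],\qquad\Phi^x[H]=0,$$

and the $(i,j)$ entries of $\Phi^x[k]$ and $\Phi^u[k]$ vanish unless $d(j\to i)\le\min\{k,\bar d\}$.

This is feasibility of the synthesis problem solved in [1]. The constraints on column $j$ involve only $(\theta_i)_{i\in\mathcal M(j)}$. Fix any rule that selects a feasible column from these parameters, and assume that the resulting responses satisfy $\|\mathbf\Phi(\Theta)\|\le K$ on $\mathcal P$ for a known $K$. Necessarily $K\ge1$. The column bound $C\rho^k$ used in [1] gives $K\le\bar nC/(1-\rho)$.

With $\mathbf M=[\,I-\mathbf SA,\ -\mathbf SB\,]$, the recursion says $\mathbf M\mathbf\Phi=I$. For the true plant, the dynamics say $\mathbf Mz=\omega$, where $\omega(0)=x(0)$ and $\omega(t)=w(t-1)$ for $t\ge1$.

The SLS controller [2] for a model $\hat\Theta$ with response $\hat{\mathbf\Phi}$ is

$$\hat\xi(t)=x(t)-\sum_{k\ge1}\hat\Phi^x[k]\hat\xi(t-k),\qquad u(t)=\sum_{k\ge0}\hat\Phi^u[k]\hat\xi(t-k). \tag{2}$$

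It enforces $z=\hat{\mathbf\Phi}\hat\xi$ on any plant. It obeys the information constraints when subsystem $j$ sends its column together with $\hat\xi_j$.

#### 2.3.2 Probing sequences

Put $L=H+1$, $n=bL$ and $q=b^2L$. Given an integer $R\ge16n$, define

$$\lambda=\lceil4R\kappa K\rceil^4,\qquad\Lambda=81^n\lambda,\qquad\gamma=2(1+\kappa)K^2 .$$

**Lemma 1 (Probing sequences).** *There are $g^1,\dots,g^R\in[-1,1]^q$ such that, for every $h\in\mathbb R^q$ with at most $n$ nonzero entries, each of the following fails for fewer than $16n$ values of $r$:*

*(a) $\big|\sum_jh_jg_j^r\big|\ge\lambda^{-1/2}|h|$.*

*(b) For all $m\in\mathbb Z^q$, $\ \big|\sum_jh_j\Lambda^{m_j}g_j^r\big|\ge\Lambda^{-1/2}\max_j|h_j|\Lambda^{m_j}$.*

Appendix A shows that independent uniform entries work with probability at least $1-2\lambda^{-n}$. The vectors are fixed once, independently of $N$, and the algorithms are then deterministic. We index their coordinates by pairs of a color and a phase in $\{0,\dots,H\}$.

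## 3 Online stabilization on arbitrary networks

Algorithm 1 takes $R=16n$ and $T=(2R+3)L+2\tau$. It runs PROBE for $0\le t<T$ and then runs COMMIT.

### 3.1 PROBE: Excitation with quantized amplitudes

Subsystem $i$ keeps a level $m_i(t)$. If $|x_i(0)|>W$, then $m_i(0)=\lceil\log_\Lambda(|x_i(0)|/W)\rceil$. Otherwise $m_i(0)=-\infty$. Levels are updated by

$$m_i(t+1)=1+\max\{m_j(t):d(j\to i)\le1\}.$$

The subsystem is *calm* while its level is $-\infty$, and *alarmed* afterwards. Its scale $s_i$ and amplitude $a_i$ are

$$\begin{aligned}&\text{calm:}&&s_i(t)=W\lambda^t,&&a_i(t)=\lambda s_i(t),\\&\text{alarmed:}&&s_i(t)=W\Lambda^{m_i(t)},&&a_i(t)=\Lambda s_i(t).\end{aligned}$$

Block $r\ge0$ consists of the times $t=rL+k$ with $0\le k\le H$. At such a time, the input is $u_i(t)=a_i(t)\,g^{r}_{\chi(i),k}$, with the superscript read modulo $R$.

### 3.2 COMMIT: Model selection and control

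At time $T$, subsystem $i$ picks any $\hat\theta_i$ consistent with all transitions $t<T$. Assumption 3 makes the required data available. Inputs are zero for the next $\tau$ steps, while the estimates are transmitted.

At time $T_*=T+\tau$, subsystem $j$ computes column $j$ of $\hat{\mathbf\Phi}=\mathbf\Phi(\hat\Theta)$. This is possible because $\mathcal P$ is a product set. The network then runs (2) forever, with the controller's clock started at $T_*$.

### 3.3 Stability guarantee

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 obeys the information constraints and has gains $(G_0,G_1,\gamma)$ with $\gamma=2(1+\kappa)K^2$ and*

$$\log G_1=O\big((bH^2+\tau)\log(2bH\kappa K)\big),\qquad \log G_0=O\big((bH^2+\tau)(bH+\log(\kappa K))\big).$$

*The implied constants are absolute.*

*Proof.* The information constraints hold by construction. We first express the trajectory through the localized response of the true plant. We then isolate the part of the model error that matters for control, and show that probing makes it small. The two helper lemmas are proved in Appendix A.

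Symbols without hats refer to the true plant. For any signal $z=(x,u)$, define

$$\xi=(\mathbf\Phi^x)^{-1}x,\qquad\tilde u=\mathbf Uz:=u-\mathbf\Phi^u\xi .$$

The inverse is causal because $\Phi^x[0]=I$. Applying $\mathbf M$ to $z=\mathbf\Phi\xi+(0,\tilde u)$ gives

$$\xi=\mathbf Mz+\mathbf SB\tilde u,\qquad z=\mathbf\Phi\mathbf Mz+\mathbf\Psi\tilde u,\qquad\mathbf\Psi:=\mathbf\Phi\mathbf SB+\begin{bmatrix}0\\I\end{bmatrix}. \tag{3}$$

For an estimate $\hat\theta_i\in\mathcal P_i$, define

$$h^i_\ell[k]=(\theta_i^\star-\hat\theta_i)^\top(\Psi[k]e_\ell)^i,\qquad0\le k\le H .$$

Since $\Psi[k]=\Phi[k-1]B$ for $k\ge1$, the support condition in Assumption 4 implies

$$h^i_\ell[k]\ne0\quad\Longrightarrow\quad\ell\in\mathcal A(i)\ \text{ and }\ d(\ell\to i)\le k+1. \tag{4}$$

Thus $h^i$ has at most $n$ nonzero entries. Small entries suffice for stability, even when $\theta_i^\star$ cannot be identified.

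**Lemma 2 (Sufficient accuracy).** *Suppose $\hat\Theta\in\mathcal P$ and $|h^i_\ell[k]|\le\lambda^{-L}$ for all $i,\ell,k$. Then (2), started at time $T_*$, gives for all $t\ge T_*$*

$$|z(t)|\le\gamma\Big(e^{2H+T_*-t}|x(T_*)|+\max_{s<t}|w(s)|\Big).$$

Call positive numbers $s_j(t),a_j(t)$ a *schedule* for the inputs on a time interval if, within that interval,

$$s_j(t)\ge W,\qquad a_j(t)\ge\max\{\lambda s_j(t),|u_j(t)|\},\qquad s_j(t+1)\ge a_{j'}(t)\ \text{ when }d(j'\to j)\le1 .$$

**Lemma 3 (One informative transition).** *Suppose the inputs have a schedule on $[0,t]$, where $t\ge H$. Fix $i$. Suppose that $|x_j(0)|\le s_j(0)$ whenever $d(j\to i)\le t+1$, and that $\hat\theta_i$ is consistent with transition $t$. Put $\mu=\max_{\ell,k}|h^i_\ell[k]|\,s_\ell(t-k)$. If*

$$\Big|\sum_{\ell,k}h^i_\ell[k]\,u_\ell(t-k)\Big|\ge\lambda^{1/2}\mu, \tag{5}$$

*then $\mu\le W$.*

In PROBE, every finite level satisfies $m_j(t)\ge t+1$, so $s_j(t)\ge W\lambda^t$ always. Hence $s_j(t+1)$ is at least the amplitude of every calm neighbor at time $t$. The level update gives the same for alarmed neighbors. So PROBE has a schedule, and $|x_j(0)|\le s_j(0)$ for all $j$.

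Fix $i$ and the estimate chosen by COMMIT. We find a block $r\ge1$ whose last time $t=rL+H<T$ satisfies (5). Lemma 1 holds for all $h$ and $m$ simultaneously, so their dependence on the trajectory causes no difficulty.

*Case 1: all of $\mathcal A(i)$ is calm at time $(R+1)L-1$.* Apply Lemma 1(a) to the vector with entry $h^i_\ell[k]\lambda^{-k}$ in position $(\chi(\ell),H-k)$, for $\ell\in\mathcal A(i)$. These positions are distinct. In blocks $1,\dots,R$,

$$u_\ell(t-k)=W\lambda^{t+1-k}g^r_{\chi(\ell),H-k}.$$

Since $R=16n$, one of these blocks satisfies (5).

*Case 2: some member of $\mathcal A(i)$ is alarmed at that time.* The alarm reaches $i$ within $\bar d+2$ steps. Each $\ell\in\mathcal A(i)$ lies in $\mathcal N(j)$ for some $j$ with $i\in\mathcal M(j)$. Then $j\in\mathcal M(\ell)$, so $d(i\to\ell)\le2\tau$.

All of $\mathcal A(i)$ is therefore alarmed throughout $[(R+2)L+2\tau,T)$. This interval contains $R$ consecutive complete blocks, and in each of them

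$$u_\ell(t-k)=W\Lambda^{m_\ell(t-k)+1}g^r_{\chi(\ell),H-k}.$$

Lemma 1(b), applied to the entries $h^i_\ell[k]$, gives (5) in one of these blocks, because $\Lambda\ge\lambda$.

In both cases $s_\ell(t-k)\ge W\lambda^L$. Lemma 3 gives $|h^i_\ell[k]|\le\lambda^{-L}$, so Lemma 2 applies.

It remains to bound the transient. Let $Y(t)=\lambda^{t+1}W+\Lambda^{t+2}|x(0)|$. Before time $T_*$ we have $|u(t)|\le Y(t)$. Since $\kappa Y(t)+W\le Y(t+1)$, induction gives $|x(t)|\le Y(t)$ for $t\le T_*$. Together with Lemma 2, this proves (1) with

$$G_1=\gamma e^{2H+T_*}\lambda^{T_*+1},\qquad G_0=\gamma e^{2H+T_*}\Lambda^{T_*+2}.$$

Finally, $T_*=O(bH^2+\tau)$ and $\log\Lambda=O(bH+\log(\kappa K))$. ∎

*Comparison of Theorem 1 with previous results.* The exponent proved in [1] is at least of order $\bar n^{9/2}\bar dH$ times three factors: a global norm bound, the global parameter diameter, and a Lipschitz constant of the synthesis problem. In Theorem 1, the norms are local and enter the exponent logarithmically, and no Lipschitz constant appears. For bounded degree, $b=O(\bar n)$. For undirected graphs of any degree, $b\le\bar n^2$, so the powers of $\bar n$ are at most $2$ in $\log G_1$ and $4$ in $\log G_0$.

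## 4 Online stabilization on sparse networks

The quadratic term in $\log G_0$ arises because alarmed amplitudes grow by the factor $\Lambda$ at every step. Algorithm 2 avoids this growth. Before each block of probes it uses a provisional model to shrink the state, so that much smaller probes dominate what remains.

### 4.1 An algorithm with interleaved cancellation

Let $p=2\max_i|\mathcal N(i)|$, and let $V$ be the largest size of a set $\{j:d(j\to i)\le2H\}$. Take $R=5pV+16n$, define $\lambda,\Lambda,g^r$ with this $R$, and put $\epsilon=\Lambda^{-2L}$.

Algorithm 2 runs $R$ rounds of length $\tau+2H+1$. It then runs COMMIT at time $T=R(\tau+2H+1)$. Round $r$, starting at time $t_0$, has three parts.

1. **ESTIMATE.** Each subsystem picks an estimate consistent with all transitions so far. Inputs are zero until $t_1=t_0+\tau$, when the columns of the provisional response $\hat{\mathbf\Phi}$ are computed.

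2. **CANCEL.** Apply $u(t_1+k)=\hat\Phi^u[k]x(t_1)$ for $0\le k<H$. By forwarding running maxima, subsystem $i$ learns $\rho_i=\max\{|x_j(t_1)|:d(j\to i)\le H\}$ by time $t_2=t_1+H$.

3. **PROBE.** Let $s_i(t_2)$ be the least number of the form $W\Lambda^m$, $m\in\mathbb Z$, that is at least $\lambda^H(\epsilon\rho_i+W/\epsilon)$. Put $a_i(t)=\Lambda s_i(t)$ and $s_i(t+1)=\max\{a_j(t):d(j\to i)\le1\}$. Apply $u_i(t_2+k)=a_i(t_2+k)\,g^r_{\chi(i),k}$ for $0\le k\le H$.

### 4.2 Stability guarantee

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 obeys the information constraints and has gains $(G_0,G_1,\gamma)$ with $\gamma=2(1+\kappa)K^2$ and*

$$\log G_0,\ \log G_1=O\big((pV+bH)(H+\tau)\log(2bVH\kappa K)\big).$$

*The implied constant is absolute.*

For example, on a grid of fixed dimension with $H=O(\bar d)$, we have $V,b=O(\bar n)$. Both exponents are then $\tilde O(\bar n\bar d^{\,2})$.

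*Proof.* The information constraints again hold by construction. Say that subsystem $j$ *errs* in a round if, at some $t\in[t_1,t_2)$, its provisional estimate satisfies

$$|(\theta_j^\star-\hat\theta_j)^\top z^j(t)|>\epsilon|z^j(t)|+W/\epsilon .$$

Appendix B proves the next two lemmas.

**Lemma 4 (Few errors).** *Each subsystem errs in fewer than $5p$ rounds.*

**Lemma 5 (Successful cancellation).** *If no $j'$ with $d(j'\to j)\le H-1$ errs in a round, then $|x_j(t_2)|\le s_j(t_2)$ in that round.*

Fix $i$, and form $h^i$ from the final estimate. Place $h^i_\ell[k]$ in position $(\chi(\ell),H-k)$. Lemma 1(b) fails for this vector in fewer than $16n$ rounds. By Lemma 4, fewer than $5pV$ rounds contain an error at a subsystem $j'$ with $d(j'\to i)\le2H$. Choose a round with neither defect.

In that round, Lemma 5 gives $|x_j(t_2)|\le s_j(t_2)$ whenever $d(j\to i)\le H+1$. Restart the clock at $t_2$. The probes have a schedule on $[0,H]$, and their scales lie in $W\Lambda^{\mathbb Z}$. Hence (5) holds at $t=H$. All scales are at least $W/\epsilon\ge W\lambda^L$, so Lemma 3 gives $|h^i_\ell[k]|\le\lambda^{-L}$. Thus Lemma 2 applies.

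Every probe in a round has magnitude at most

$$\Lambda^{H+2}\lambda^H\big(\epsilon|x(t_1)|+W/\epsilon\big)\le|x(t_1)|+W/\epsilon^2,$$

and the inputs in CANCEL are at most $K|x(t_1)|$. Put $Y_0=|x(0)|+W/\epsilon^2$. Since $\lambda\ge3\kappa K$, induction gives $|u(t)|\le2K\lambda^tY_0$ for $t<T_*$, and $|x(t)|\le\lambda^tY_0$ for $t\le T_*$. Therefore (1) holds with

$$G_0=2K\gamma e^{2H+T_*}\lambda^{T_*},\qquad G_1=G_0/\epsilon^2 .$$

The theorem follows from $T_*=O((pV+bH)(H+\tau))$, $p\le2V$, and $\log(1/\epsilon)=2L\log\Lambda=O(T_*\log\lambda)$. ∎

## 5 Lower bounds

In this section an algorithm is any deterministic rule in which $u_i(t)$ is a function of the values $x_j(s)$ with $s+d(j\to i)\le t$. It may know $W$, $\mathcal P$ and both graphs. An *instance* is a parameter, an initial state and a disturbance sequence satisfying Assumptions 1 and 2. We use three networks, each with bidirectional communication along its edges and each satisfying Assumptions 3 and 4.

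**The ring.** For $j\in\mathbb Z_N$, $N\ge3$, let

$$x_{j+1}(t+1)=\alpha_jx_j(t)+u_j(t)+w_{j+1}(t),\qquad\alpha_j\in[-2,2]\text{ unknown}.$$

The input $u_j=-\alpha_jx_j$ gives $H=\bar d=1$ and $K=2$. Also $\kappa=3$, $\bar n\le4$, $b\le5$ and $\tau\le2$. The parameter set is convex and $B$ is invertible, so the assumptions of [1] hold too.

**The complete graph.** Let $\sigma\ge N\ge2$ and $B=I$. Each row of $A$ is unknown, with $\ell_1$ norm at most $\sigma N$. Take $\Phi^u[0]=0$, $\Phi^x[1]=A$ and $\Phi^u[1]=-A^2$. Then $H=2$, $\bar d=\tau=1$, $b=\bar n=N$, $\kappa=\sigma N+1$ and $K\le1+\kappa^2$.

**The tree.** Let $D\ge1$ and $m=2^D$. Start with a path $y_0,\dots,y_m$, called the spine. Make each $y_k$, $k\ge1$, the root of a complete binary tree of depth $D$. Attach to each leaf a path of $m$ further nodes, called a tail. Orient all edges toward $y_m$.

The next state of a node is its disturbance plus the sum of $\alpha_jx_j(t)+\beta_ju_j(t)$ over its predecessors $j$. The coefficients are:

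- $\alpha_j=1$ and $\beta_j=0$ at depths $1,\dots,D$;
- $\alpha_j\in[-2,2]$ unknown and $\beta_j=0$ at depth $D+1$;
- $\alpha_j\in[-2,2]$ unknown and $\beta_j=1$ at all other nodes.

An impulse is cancelled at the first node it meets with $\beta_j=1$, or it disappears at $y_m$. This gives $H=D+2$, $\bar d=D+1$, $\kappa=5$ and $K=O(mD)$. The degree is at most four, and $b\le V=O(mD^2)$. This network is not controllable.

**Theorem 3.** *Fix any algorithm as above.*

*(a) On the ring, suppose the algorithm keeps $|x(t)|\le W/2$ when $x(0)$, $w$ and all $\alpha_j$ are zero. Then for every $X>0$, some instance has $|x(0)|=X$ and $|x(\lfloor N/2\rfloor)|\ge2^{\lfloor N/2\rfloor}X$.*

*(b) On the complete graph, some instance has $x(0)=0$ and $|x(N)|\ge\sigma^{N-1}W/\sqrt N$.*

*(c) On the tree, for every sufficiently large $X$, some instance has $|x(0)|=X$ and $|x(m)|\ge2^mX$.*

Part (a) covers every algorithm that applies zero input on zero data, including that of [1]. It also covers every algorithm with $G_1=0$. Letting $X\to\infty$ shows that their gain from the initial state is at least $2^{\lfloor N/2\rfloor}$. On the same ring, Theorem 1 gives gains bounded by absolute constants.

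Part (b) forces $\log(G_1+\gamma)=\Omega(b\log\kappa)$, and Theorem 1 achieves $O(b\log\kappa)$ on that family.

Part (c) forces $\log G_0=\Omega(m)$, and Theorem 2 achieves $O(m\log^5m)$ on that family. In particular, no bound on $\log G_0$ under Assumptions 1–4 can be polynomial in the degree, $H$, $\tau$ and $\log(\kappa K)$ alone.

*Proof.* To *switch on* $\alpha_j$ at time $t_j$ means to apply the disturbance $-\alpha_jx_j(t)$ to the successor of $j$ for $t<t_j$, and none afterwards. The network then behaves as if $\alpha_j=0$ before $t_j$. This is admissible if $|\alpha_jx_j(t)|\le W$ for $t<t_j$. In the ring and the tree, each node has at most one predecessor with an unknown coefficient.

We use the following causality fact, which follows by induction on $s$. Suppose we change $x_o(0)$ at one node $o$, and switch on some previously zero coefficients $\alpha_j$ at the times $d(o\to j)$. Then $x_i(s)$ and $u_i(s)$ are unchanged whenever $s<d(o\to i)$.

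*(a)* Set $x(0)=Xe_0$. For $0\le k<\lfloor N/2\rfloor$, switch on $\alpha_k=\pm2$ at time $k$, and leave the other coefficients zero. The values $x_k(k)$ and $u_k(k)$ do not depend on the sign of $\alpha_k$. Choose it so that $|x_{k+1}(k+1)|\ge2|x_k(k)|$. By causality, $|x_k(t)|\le W/2$ for $t<k$, so the disturbances are admissible.

*(b)* We follow [7]. Choose $w(0)=\pm We_1$ so that $\|x(1)\|_2\ge W$, and set $w=0$ afterwards. Let $\delta_t$ be the Euclidean distance from $x(t)$ to the span of $x(1),\dots,x(t-1)$, and let $v_t$ be the corresponding unit Gram–Schmidt vector.

For $t<N$, pick a unit vector $f_t\perp v_1,\dots,v_t$ and define $Av_t=\pm\sigma f_t$. The trajectory through $u(t)$ depends on $A$ only through $Av_1,\dots,Av_{t-1}$. Hence $x(t+1)$ is $\pm\sigma\delta_tf_t$ plus a vector that is already determined. One sign gives $\delta_{t+1}\ge|f_t^\top x(t+1)|\ge\sigma\delta_t$.

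Finally set $Av_N=0$. Each row of $A$ has Euclidean norm at most $\sigma\sqrt N$, hence $\ell_1$ norm at most $\sigma N$. Moreover, $\|x(N)\|_2\ge\delta_N\ge\sigma^{N-1}W$.

*(c)* We first arrange that $x_{y_k}(t)=0$ for all $t<k$, whatever the algorithm does. Begin with zero initial state, zero unknown coefficients and zero disturbance. Process the pairs $(t,k)$ with $1\le t<k\le m$ in order of increasing $t$.

For the pair $(t,k)$, choose a source $o$ at depth $t$ below $y_k$. If $t>D$, choose it on the $t$-th tail below $y_k$, which has not been used before. Let $o=j_0,j_1,\dots,j_t=y_k$ be its route to the spine.

We will change $x_o(0)$ and switch on each unknown $\alpha_{j_r}$, $r<t$, at time $r$. Any predecessor of $j_{r+1}$ other than $j_r$ is at distance $r+2$ from $o$. By causality, its contribution to $x_{j_{r+1}}(r+1)$ is unaffected by these changes.

If $t\le D$, it follows that $x_{y_k}(t)=x_o(0)+c$, where $c$ does not depend on $x_o(0)$. Set $x_o(0)=-c$.

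If $t>D$, put $r_*=t-D-1$, so that $j_{r_*}$ has depth $D+1$. Then

$$x_{y_k}(t)=\alpha_{j_{r_*}}x_{j_{r_*}}(r_*)+c,$$

where $c$ is unaffected by the present changes. The values $x_{j_r}(s)$ with $s<r\le r_*$ are also unaffected. Choose $\eta\in(0,1]$ such that $\eta|x_{j_r}(s)|\le W$ for all of them, and then choose $x_o(0)>|c|/\eta^{r_*+1}$.

For $r<r_*$, take $\alpha_{j_r}=\pm\eta$, with the sign that gives $|x_{j_{r+1}}(r+1)|\ge\eta|x_{j_r}(r)|$. Then set $\alpha_{j_{r_*}}=-c/x_{j_{r_*}}(r_*)$, which has magnitude at most $\eta$. Now $x_{y_k}(t)=0$, and the new disturbances are admissible.

The source of a later pair $(t',k')$ is at distance $t'+|k'-k|>t$ from $y_k$, and so at distance greater than $r$ from $j_r$. By causality, later stages preserve both $x_{y_k}(t)=0$ and the values that determine admissibility.

Finally, set $x_{y_0}(0)=X$, where $X$ exceeds the magnitudes of all other initial values. For $0\le k<m$, switch on $\alpha_{y_k}=\pm2$ at time $k$, with the sign that gives $|x_{y_{k+1}}(k+1)|\ge2|x_{y_k}(k)|$. Since $d(y_0\to y_k)=k>t$ for every processed pair, causality again preserves all earlier properties. These last switches need no disturbance, because $x_{y_k}(t)=0$ for $t<k$. Hence $|x(m)|\ge2^mX$. ∎

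## 6 Concluding remarks

With a known disturbance bound, an unknown localizable network can be stabilized with gains determined by local quantities alone. For deterministic algorithms, such a guarantee requires probing in general.

Two limitations remain. First, the constants are large, and the probing cost is paid on every run, so the method of [1] may perform much better on benign instances. Second, we have not determined the optimal $G_0$ on general graphs. For fixed $H$ and $\tau$, its logarithm lies between $b$ and $b^2$, up to logarithmic factors.

## Appendix A. Proofs for Sections 2 and 3

The numerical comparisons below use $\lambda\ge(4R\kappa K)^4\ge(64n\kappa K)^4$.

*Proof of Lemma 1.* Draw all entries independently and uniformly from $[-1,1]$. The case $h=0$ is trivial. Let $(\Gamma,P)=(\lambda,1)$ for (a) and $(\Gamma,P)=(\Lambda,3^n)$ for (b). Put $\delta=\Gamma^{-1/2}$. In both cases $4PR\le\Gamma^{1/4}$.

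For (a), normalize $|h|=1$. For (b), absorb powers of $\Lambda$ into $m$, so that each nonzero $|h_j|$ lies in $[1,\Gamma)$. Round each entry to a nearest multiple of $1/\Gamma$, obtaining $h'$. Since $q\le n^2$, the number of possible $h'$ is at most

$$\big(q(2\Gamma^2+1)\big)^n\le\Gamma^{3n}.$$

Associate with $h'$ at most $P$ *test vectors*. For (a), the only one is $h'$. For (b), they are the nonzero vectors obtained by multiplying each nonzero entry of $h'$ by $1$, $1/\Gamma$ or $0$. Call $r$ *bad* for $h'$ if $|\langle c,g^r\rangle|<4\delta|c|$ for some test vector $c$.

For fixed $c$, condition on all coordinates of $g^r$ except one where $|c_j|$ is largest. The inequality then has probability at most $4\delta$. So each $r$ is bad with probability at most $4P\delta$, independently over $r$. The probability of at least $16n$ bad values is at most

$$(4PR\delta)^{16n}\le\Gamma^{-4n}.$$

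Take a union bound over $h'$ and over the two cases. With probability at least $1-2\lambda^{-n}$, every $h'$ has fewer than $16n$ bad values.

Suppose $r$ is not bad for $h'$. For (a), put $y=h$ and $c=h'$. For (b), take any $m$, shift it by a constant so that its maximum on the support of $h$ is zero, and put $y_j=h_j\Gamma^{m_j}$. Let $c_j=h'_j\Gamma^{m_j}$ if $m_j\ge-1$, and $c_j=0$ otherwise.

In both cases $c$ is a test vector, $|y|\ge1$, and $y-c$ has at most $n$ nonzero entries, each of magnitude at most $1/\Gamma$. In particular $|c|\ge|y|/2$. Therefore

$$|\langle y,g^r\rangle|\ge4\delta|c|-n\delta^2\ge2\delta|y|-\delta\ge\delta|y|.\qquad∎$$

*Proof of Lemma 2.* Shift time so that $T_*=0$. Put $\Delta=[A-\hat A,\ B-\hat B]$, so that $\hat{\mathbf M}-\mathbf M=\mathbf S\Delta$. By (3), $I-\mathbf\Phi\mathbf M=\mathbf\Psi\mathbf U$. Since $\mathbf M(I-\mathbf\Phi\mathbf M)=0$,

$$\mathbf E:=\hat{\mathbf M}(I-\mathbf\Phi\mathbf M)=\mathbf S\Delta\mathbf\Psi\mathbf U .$$

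The operator $\Delta\mathbf\Psi\mathbf U=\Delta(I-\mathbf\Phi\mathbf M)$ has degree at most $H$. Its coefficients can therefore be computed from the lags $0,\dots,H$ of $\mathbf U$.

Expand $(\mathbf\Phi^x)^{-1}=\sum_{j\ge0}(I-\mathbf\Phi^x)^j$. The operator $I-\mathbf\Phi^x$ is strictly causal and has norm at most $K-1$. So the lags $0,\dots,H$ of $\mathbf U$ have total norm at most

$$1+K\sum_{j=0}^H(K-1)^j\le2K^{H+1}.$$

By (4) and the hypothesis, $\|\Delta\mathbf\Psi\|\le n\lambda^{-L}$. Hence

$$\|\hat{\mathbf\Phi}\mathbf E\|\le2nK^{H+2}\lambda^{-H-1}\le\tfrac12e^{-2H}.$$

In closed loop, $z=\hat{\mathbf\Phi}\hat\xi$ and $\hat{\mathbf M}\hat{\mathbf\Phi}=I$. Using $\mathbf Mz=\omega$, we obtain

$$z=\hat{\mathbf\Phi}\hat{\mathbf M}z=\hat{\mathbf\Phi}\hat{\mathbf M}\mathbf\Phi\,\omega+\hat{\mathbf\Phi}\mathbf Ez .$$

The first operator on the right has norm at most $\gamma/2$ and degree less than $2H$. The second has lags in $\{1,\dots,2H\}$. With $F(t)=e^{2H-t}|x(0)|+\max_{s<t}|w(s)|$, this gives

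$$|z(t)|\le\tfrac\gamma2F(t)+\tfrac12e^{-2H}\max_{t-2H\le s<t}|z(s)| .$$

For $s\ge0$ in this range, $F(s)\le e^{2H}F(t)$. Induction gives $|z(t)|\le\gamma F(t)$. ∎

*Proof of Lemma 3.* Consider the cone

$$\mathcal K=\{(j,t'):0\le t'\le t,\ t'+d(j\to i)\le t+1\}.$$

If $(j,t')\in\mathcal K$ and $d(j'\to j)\le k\le t'$, then $(j',t'-k)\in\mathcal K$, and the schedule gives $s_{j'}(t'-k)\le s_j(t')$. We show by induction on $t'$ that, on $\mathcal K$,

$$|\xi_j(t')|\le3\kappa s_j(t'),\qquad|\tilde u_j(t')-u_j(t')|\le3\kappa Ks_j(t'). \tag{6}$$

The first bound holds at time zero because $\xi(0)=x(0)$. The first bound up to time $t'$ implies the second at time $t'$, because $u-\tilde u=\mathbf\Phi^u\xi$ and $\mathbf\Phi^u$ obeys the support condition. The second bound implies $|\tilde u_j(t')|\le2a_j(t')$. For $(j,t'+1)\in\mathcal K$, the first identity in (3) then gives

$$|\xi_j(t'+1)|\le W+2\kappa\max_{j'\in\mathcal N(j)}a_{j'}(t')\le3\kappa s_j(t'+1).$$

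This proves (6).

Put $v=\theta_i^\star-\hat\theta_i$. Consistency gives $|v^\top z^i(t)|\le2W$. Since $t\ge H$, the value $(\mathbf\Phi\omega)(t)$ does not involve $x(0)$, so its norm is at most $KW$. By (3),

$$\Big|\sum_{\ell,k}h^i_\ell[k]\,\tilde u_\ell(t-k)\Big|\le2W+2\kappa KW\le4\kappa KW .$$

By (4), this sum has at most $n$ nonzero terms, and each has $(\ell,t-k)\in\mathcal K$. Combining it with (5) and (6) yields

$$\lambda^{1/2}\mu\le4\kappa KW+3n\kappa K\mu .$$

Since $\lambda^{1/2}\ge7n\kappa K$, we conclude that $\mu\le W$. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 4.* Suppose subsystem $j$ errs in $J=5p$ rounds, and number these rounds in order. Let $v_r$ be its parameter error in the $r$-th of them, and let $z_r$ be a regressor witnessing the error. Put $\zeta_r=z_r/(|z_r|+W/\epsilon^2)$. Then

$$|\zeta_r|\le1,\qquad\|v_r\|_2\le2\kappa,\qquad|v_r^\top\zeta_r|>\epsilon .$$

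For $s<r$, consistency gives $|v_r^\top z_s|\le2W$, and hence $|v_r^\top\zeta_s|\le2\epsilon^2$.

Let $Q_r=\epsilon^4I+\sum_{s<r}\zeta_s\zeta_s^\top$. Since $1/\epsilon\ge\lambda\ge(20p\kappa)^4$,

$$v_r^\top Q_rv_r\le4\epsilon^4(\kappa^2+J)\le\epsilon^3 .$$

The Cauchy–Schwarz inequality gives $\zeta_r^\top Q_r^{-1}\zeta_r>1/\epsilon$. Therefore

$$\frac{\det Q_{J+1}}{\det Q_1}=\prod_{r=1}^J\big(1+\zeta_r^\top Q_r^{-1}\zeta_r\big)>\epsilon^{-5p}.$$

On the other hand, $Q_{J+1}$ has dimension at most $p$ and eigenvalues at most $1+Jp\le1/\epsilon$, while $Q_1=\epsilon^4I$. So the ratio is at most $\epsilon^{-5p}$, a contradiction. ∎

*Proof of Lemma 5.* Let $e(t)=x(t+1)-\hat Ax(t)-\hat Bu(t)$ be the residual of the provisional model. Since $\hat\Phi^x[H]=0$, the inputs in CANCEL give

$$x(t_2)=\sum_{k=0}^{H-1}\hat A^{H-1-k}e(t_1+k). \tag{7}$$

For $0\le k<H$, let $Z_k$ be the largest magnitude of a state or input at time $t_1+k$ among subsystems $j'$ with $d(j'\to j)\le H-k$. By the support condition, these inputs are at most $K\rho_j$. Thus $Z_0\le K\rho_j$ and $Z_{k+1}\le\max\{K\rho_j,\kappa Z_k+W\}$. It follows that $Z_k\le(2\kappa)^k(K\rho_j+W)$.

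Coordinate $j$ of (7) involves $e_{j'}(t_1+k)$ only when $d(j'\to j)\le H-1-k$. Such a subsystem does not err, so

$$|e_{j'}(t_1+k)|\le\epsilon Z_k+W/\epsilon+W .$$

Using $|\hat A|\le\kappa$, we conclude that

$$|x_j(t_2)|\le H(2\kappa)^{H-1}\big(\epsilon K\rho_j+3W/\epsilon\big)\le\lambda^H\big(\epsilon\rho_j+W/\epsilon\big)\le s_j(t_2).\qquad∎$$
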